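# The critical truncation level of Gaussian polynomial sieve priors for densities without a positive lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian sieve priors on the orthogonal polynomial coefficients of a density in a large ball of the weighted Sobolev space $W^p_{2,w}[-1,1]$. The density may vanish, and the loss is total variation. Put $N=n^{1/(2p+1)}$ and $\varepsilon_n=N^{-p}$. For every Jacobi weight, we show that a prior with variances $j^{-2p}$ or $N^{-1}j^{-2p}$, truncated at the customary degree $N$, has worst-case rate no better than $\varepsilon_n^{1/2}$. No shift of this prior away from zero does better than $\varepsilon_n^{2/3}$. For the Chebyshev weight and variances $N^{-1}j^{-2p}$, we consider the degrees $N^\gamma$ with $\gamma<2-1/(p+1)$. The posterior misses the minimax rate $\varepsilon_n$ by a power of $n$ if $\gamma<4/3$, and attains it without logarithmic loss if $\gamma>4/3$. The last assertion holds on the whole ball for $p\le4$. For $p\ge5$ it holds under a flatness condition at the zeros, and on the whole ball when $\gamma>2-2/(p-1)$.

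## 1 Introduction

A sieve prior expands an unknown function in a basis, keeps finitely many terms, and makes their coefficients random. For smoothness $p$ and sample size $n$, one usually keeps $N=n^{1/(2p+1)}$ terms and expects the posterior to converge at the rate $\varepsilon_n=n^{-p/(2p+1)}$; see Ghosal et al. (2000), Zhao (2000) and Shen and Wasserman (2001). In density estimation, such results usually require a positive lower bound on the true density $g_0$.

Two ways of dropping that requirement are relevant here. The first imposes smoothness on $\sqrt{g_0}$, as in Sart (2024) and Norets and Stenborg Petterson (2026). The second, due to Luo and Luo (2026), expands $g_0\in W^p_{2,w}$ itself in orthogonal polynomials and shifts each density $g$ to $a_n+(1-a_n)g$. They state the Hellinger rate $\varepsilon_n$ for a Gaussian sieve prior, assuming that the orthonormal coefficients of $g_0$ satisfy $\sum j^{7p}\eta_j^2<\infty$.

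This coefficient condition is much stronger than $g_0\in W^p_{2,w}$. Over a Sobolev ball that contains densities vanishing on an interval, the Hellinger rate $\varepsilon_n$ is out of reach. Indeed, $n^{1/(p+1)}$ bumps of mass about $1/n$, placed on the zero set, force the slower rate $n^{-p/(2p+2)}$; this phenomenon goes back to Birgé (1986). In total variation, however, $\varepsilon_n$ remains the minimax rate. We ask when a polynomial sieve posterior attains it.

Let the degree be $k\asymp N^\gamma$, where $0<\gamma<2-1/(p+1)$, and let the Sobolev ball be sufficiently large. We prove two results.

1. **Lower bound.** For every Jacobi weight and Gaussian variances $\sigma_j^2\le1$ that decay at most polynomially, the worst-case posterior $L_1$ error is at least of order
$$k^{-p/2}\min\Big\{1,\sqrt n\min_{j\le k}\sigma_j\Big\};$$
see Theorem 3.1. At the customary degree, with the variances in the abstract, this is $\sqrt{\varepsilon_n}$. The theorem also treats shifted priors, and Theorem 3.3 gives a version at one fixed density.

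2. **Matching upper bound.** For the Chebyshev weight and $\sigma_j^2=N^{-1}j^{-2p}$, the worst-case rate is
$$
\varepsilon_n^{\gamma/2}\ \ (\gamma\le1),\qquad
\varepsilon_n^{3\gamma/2-1+o(1)}\ \ (1<\gamma\le\tfrac43),\qquad
\varepsilon_n\ \ (\gamma>\tfrac43);
$$
see Theorem 4.1. For $p\le4$ the zeros of $g_0$ are arbitrary. For $p\ge5$ the last two upper bounds assume $|g_0'|\lesssim g_0^{1-2/p}$, an assumption that can be dropped when $\gamma>2-2/(p-1)$.

The optimal rate in (2) is faster than any uniform Hellinger rate. It therefore cannot be deduced from the general theory above, or from the $L_r$ theory of Giné and Nickl (2011), which also starts from prior mass in Kullback–Leibler neighborhoods. Castillo (2014) and Hoffmann et al. (2015) obtain optimal rates in other losses by comparing the posterior with a displaced copy of itself. Their density results assume a positive lower bound. We use their idea locally, together with a variable-bandwidth kernel of the kind found by Silverman (1984) for splines.

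Earlier lower bounds for posteriors include Castillo (2008), for Gaussian process priors, and Arbel et al. (2013), for adaptive sieves under pointwise loss. The obstruction here occurs for a global loss and known smoothness. We place a small oscillation, of frequency just above $k$, where $g_0$ is nearly zero. A polynomial of degree $k$ can imitate it there, as in the superoscillations of Berry (1994), but only by making a much larger error elsewhere. The likelihood favors this trade. We quantify it with an outer function (Szegő, 1975, Chapter X).

Section 2 fixes the notation. Section 3 proves the lower bounds, and Section 4 constructs the optimal priors. Section 5 gives examples, and Section 6 discusses what remains open.

## 2 Notations and Preliminaries

Let $\mathbf Y^n=(Y_1,\dots,Y_n)$ be i.i.d. with density $g_0$ relative to a probability measure $d\mu=w\,dx$ on $I=[-1,1]$. We assume that
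$$w(x)\ge c(1-x^2)^\nu\quad\text{for some }c>0,\ \nu\ge0. \tag{2.1}$$
Every normalized Jacobi weight qualifies. Let $q_0=1,q_1,\dots$ be the orthonormal polynomials, let $\eta_j(g)=\int gq_j\,d\mu$, and let $\|\cdot\|_r$ be the norm of $L_r(\mu)$. The polynomials of degree at most $k$ form $\mathcal P_k$, and the densities among them form $\mathcal D_k$. We write $g^{[k]}$ for the orthogonal projection of $g$ on $\mathcal P_k$.

Fix an integer $p\ge1$, put $\|g\|_W^2=\sum_{l=0}^p\|g^{(l)}\|_2^2$, and define
$$\mathcal G=\Big\{g\ge0:\ \int g\,d\mu=1,\ \|g\|_W\le L\Big\}.$$
Here $L$ is any constant exceeding some $L_0(p,w)$. A restriction of this kind is needed for the ball to contain densities with zeros. Set
$$\mathcal G^\flat=\mathcal G\quad(p\le4),\qquad \mathcal G^\flat=\{g\in\mathcal G:|g'|\le Lg^{1-2/p}\}\quad(p\ge5).$$
The extra condition is a weak form of the flatness condition of Ray and Schmidt-Hieber (2017).

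Throughout,
$$N=n^{\frac1{2p+1}},\qquad \varepsilon_n=N^{-p},\qquad k\asymp N^\gamma,\quad 0<\gamma<2-\frac1{p+1},\qquad \delta=k^{-p}. \tag{2.2}$$
It follows that
$$N+k\log n=o(n\delta). \tag{2.3}$$
Statements are made for all sufficiently large $n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Definition 2.1 (posterior risk).** For a prior $\Pi$ and a class $\mathcal F$ of densities, let
$$\mathcal R(\Pi,\mathcal F)=\sup_{g_0\in\mathcal F}\mathbb E_0\int\|g-g_0\|_1\,d\Pi(g\mid\mathbf Y^n).$$

The Hellinger distance $d_H(g,g_0)=\|\sqrt g-\sqrt{g_0}\|_2$ is at least $\|g-g_0\|_1/2$, so our lower bounds also apply to $d_H$. We write $\ell_n(g)=\prod_i g(Y_i)/g_0(Y_i)$.

Let $\Gamma$ be the law of $1+\sum_{j=1}^k\eta_jq_j$ with independent $\eta_j\sim\mathcal N(0,\sigma_j^2)$. The variances may depend on $n$, and we assume that $N^{-1}j^{-B}\le\sigma_j^2\le1$ for a constant $B$. Put
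$$\langle g,v\rangle_\Gamma=\sum_{j=1}^k\frac{\eta_j(g)\eta_j(v)}{\sigma_j^2},\qquad \|g\|_\Gamma^2=\langle g,g\rangle_\Gamma,\qquad s=\min\Big\{1,\ n\min_{j\le k}\sigma_j^2\Big\}.$$
Note that $s\ge k^{-B}$.

**Definition 2.2 (Gaussian sieve prior and its shift).** A Gaussian sieve prior is a probability measure $\Pi$ on $\mathcal D_k$ such that $\Pi(A)\ge n^{-k}\Gamma(A)$ for every Borel set $A\subset\mathcal D_k$. For $0\le a<1$, the shifted prior $\Pi^a$ is its image under $g\mapsto a+(1-a)g$.

This includes $\Gamma(\cdot\mid\mathcal D_k)$. It also includes mixtures over degrees up to $k$ whose top weight is at least $n^{-k}$, whether nonnegativity is imposed before or after mixing.

**Lemma 2.3.**

1. If $g\in C^\infty(I)$, then $\eta_j(g)$ and $\|g-g^{[j]}\|_\infty$ decay faster than every power of $j$.
2. If $g_*\in\mathcal P_k$ and $\int g_*\,d\mu=1$, then
$$\Gamma\big(\|g-g_*\|_\infty\le n^{-2}\big)\ge\exp\big(-\tfrac12\|g_*\|_\Gamma^2-Ck\log n\big).$$
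3. Every subset of $\mathcal D_k$ contains an $n^{-2}$-net for $\|\cdot\|_\infty$ with at most $e^{Ck\log n}$ elements.

*Proof.* By Markov's inequality for polynomials, $|q_j|\ge\|q_j\|_\infty/2$ on an interval of length $1/(2j^2)$. By (2.1), this interval has measure at least $cj^{-2\nu-2}$. Hence $\|q_j\|_\infty\le Cj^{\nu+1}$. Jackson's theorem now gives (1). Part (3) follows because $|\eta_j(g)|\le\|q_j\|_\infty$ for a density $g$.

The ball in (2) contains a coefficient cube of side $n^{-C}$ centered at $g_*$. By symmetry, its Gaussian mass is at least $e^{-\|g_*\|_\Gamma^2/2}$ times that of the same cube centered at zero. The latter mass is at least $e^{-Ck\log n}$, since $\sigma_j\le1$. ∎

## 3 Lower Bound Theorems

For a sequence of shifts $a=a_n$, possibly zero, put
$$\beta=\max\{a,\delta\},\qquad \Delta=\delta^2/\beta.$$
In Section 3.1 the unfavorable density depends on $n$. In Section 3.2 we remove this dependence, along a subsequence.

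### 3.1 Lower bound over a Sobolev ball

**Theorem 3.1.** Let $w$ satisfy (2.1), and let $\Pi$ be a Gaussian sieve prior. Suppose that
$$a\to0,\qquad N+k\log n=o(n\Delta). \tag{3.1}$$
Then there are $c>0$ and densities $g_0=g_{0,n}\in\mathcal G^\flat$ such that
$$\mathbb E_0\,\Pi^a\big(\|g-g_0\|_1\le c\sqrt{s\Delta}\mid\mathbf Y^n\big)\le e^{-cn\Delta}. \tag{3.2}$$
In particular, if $a\le\delta$, then (3.1) holds by (2.3), and $\mathcal R(\Pi^a,\mathcal G^\flat)\gtrsim\sqrt s\,k^{-p/2}$.

We first construct $g_0$, a polynomial $g_*$ that fits it well in likelihood, and a function $r$ that rejects every polynomial close to $g_0$ in $L_1$. Call $\psi\in C^\infty(I)$ a *seed* if $\psi^{4p}$ is a density and $\psi$ vanishes on a nondegenerate compact interval $J\subset(-1,1)$.

**Lemma 3.2.** Assume (3.1), and fix a seed $\psi$ and $\iota\in(0,1]$. There are $C,c_1>0$ with the following property. For every $\zeta\in(0,1)$ there is $c_\zeta>0$ such that, for large $n$, one can find a density $g_0\in C^\infty(I)$, a polynomial $g_*\in\mathcal P_k$ with $\int g_*\,d\mu=1$, and a function $r$ with $|r|\le1/2$, satisfying:

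1. $g_0\ge2\beta$, $\ \|g_0-\psi^{4p}\|_W\le\iota$, and $|g_0'|\le Cg_0^{1-1/p}$;
2. $|g_*-g_0|\le C\zeta\sqrt{\Delta g_0}$ and $\|g_*\|_\Gamma^2\le C\zeta^2n\Delta$;
3. for every $g\in\mathcal P_k$ with $\|g-g_0\|_1\le c_\zeta\sqrt{s\Delta}$,
$$\int r(g_0-g)\,d\mu-2\int r^2g_0\,d\mu\ge c_1\Delta.$$

*Proof.* Substitute $x=\cos\theta$. Functions on $I$ become even functions on the circle, and $d\mu$ becomes $\omega\,d\theta/2\pi$, where $\omega=\pi w(\cos\theta)|\sin\theta|$. Fix an integer $M\ge2\nu+1$ and put $G=(1-e^{2i\theta})^M$. By (2.1), $|G|\le C\omega$.

The complex functions used below satisfy $A(-\theta)=\overline{A(\theta)}$, so their real parts are functions of $x$. The symbol $O(k^{-\infty})$ denotes a quantity smaller than every power of $1/k$, with constants that may depend on $\zeta$.

**(1) An outer function.** Put
$$b=4\beta+(1-4\beta)\psi^{4p},\qquad \tau=\vartheta s,\qquad \phi=-\tfrac12\log\Big(\frac\beta b+\frac\beta\tau\Big).$$
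The constant $\vartheta\in(0,1)$ is chosen in step (3). Let $\tilde\phi$ be the conjugate function of $\phi$, and let $F=\exp(\phi+i\tilde\phi)$. Both $F$ and $1/F$ have only nonnegative frequencies, and
$$|F|^{-2}=\frac\beta b+\frac\beta\tau,\qquad |F|^2\le\frac{\min\{b,\tau\}}\beta. \tag{3.3}$$

Up to an additive constant, $2\phi=\log b-\log(b+\tau)$. Each logarithm is a constant plus $\Lambda(\kappa\psi)$, where $\Lambda(y)=\log(1+y^{4p})$ and $0<\kappa\le k^{1/4}$. All derivatives of $\Lambda$ of positive order are bounded, so $\|\phi^{(l)}\|_\infty\le C_lk^{l/4}$ for $l\ge1$. Since $\|\tilde\phi^{(l)}\|_\infty\le C\|\phi^{(l+1)}\|_\infty$, we obtain
$$|F^{(l)}|\le C_lk^{l/2}|F|, \tag{3.4}$$
with $C_l$ independent of $\vartheta$. In particular, the $k$th Fourier partial sum $F_k$ satisfies $\|F-F_k\|_\infty=O(k^{-\infty})$.

**(2) The true density.** Let $\chi\ge0$ be a nonzero smooth function of $x$ supported in $J$. Define
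$$V=\delta\operatorname{Re}\big(e^{i(k+1)\theta}\chi G\overline F\big),\qquad g_0=\Big(1-\int V\,d\mu\Big)b+V.$$
On $J$ we have $|F|\le2$, and $\theta$ is a smooth function of $x$. By (3.4), we can fix $\chi$ so small, independently of $n$ and $\vartheta$, that
$$|d^lV/dx^l|\le\delta k^l\quad(0\le l\le p),\qquad \|V\|_W\le\iota/2. \tag{3.5}$$
Then $b/2\le g_0\le2b$ and $\|g_0-V-\psi^{4p}\|_W=O(\beta)$. Moreover, $|g_0'|\le C|\psi|^{4p-1}+\delta^{1-1/p}$. This proves assertion 1.

**(3) The competing polynomial.** The set $U=\{\theta:\psi^{4p}(\cos\theta)>1/2\}$ is open and nonempty. On it, $b\ge1/2$ and $V=0$. By the theorems of Runge and Weierstrass, polynomials in $e^{-i\theta}$ are dense in the continuous functions on the complement of $U$. Choose such a polynomial $H$, independent of $n$, with
$$|H-e^{i\theta}\chi G|\le\zeta\quad\text{off }U.$$
After symmetrization its coefficients are real. Set
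$$\vartheta=\frac{\zeta^2}{1+\|H\|_\infty^2},\qquad V_*=\delta\operatorname{Re}\big(e^{ik\theta}H\overline{F_k}\big).$$
The frequencies of $e^{ik\theta}H\overline{F_k}$ lie in $[-\deg H,k]$, so $V_*\in\mathcal P_k$. By (3.3),
$$\|V_*\|_\infty\le2\zeta\sqrt{s\Delta},\qquad |V_*-V|\le3\zeta\sqrt{\Delta b}. \tag{3.6}$$
The second bound follows from the choice of $H$ off $U$, and from the first bound on $U$.

Put $g_*=(1-\int V_*\,d\mu)b^{[k]}+V_*$. By Lemma 2.3(1),
$$g_*-g_0=b\int(V-V_*)\,d\mu+(V_*-V)+O(k^{-\infty}),\qquad \|b^{[k]}\|_\Gamma^2\le CN.$$
Also $\|V_*\|_\Gamma^2\le\|V_*\|_2^2/\min_j\sigma_j^2\le4\zeta^2n\Delta$. Assertion 2 follows from (3.1) and (3.6).

**(4) The rejecting function.** Let
$$R=\omega^{-1}\operatorname{Re}\big(e^{i(k+1)\theta}G/F\big).$$
Then $|R|\le C/|F|$. All frequencies of $\omega R$ exceed $k$ in absolute value, so $R$ is orthogonal to $\mathcal P_k$ in $L_2(\mu)$. Consequently $\int Rb\,d\mu=\int R(b-b^{[k]})\,d\mu=O(k^{-\infty})$. On the other hand,
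$$\int RV\,d\mu=\frac\delta{4\pi}\int_{-\pi}^{\pi}\chi|G|^2\,d\theta+\frac\delta{4\pi}\operatorname{Re}\int_{-\pi}^{\pi}e^{2i(k+1)\theta}\chi G^2\frac{\overline F}F\,d\theta.$$
The last integral is $O(k^{-1/2})$, by (3.4) and one integration by parts. Hence there is $c_2>0$, independent of $\zeta$, such that
$$\int R(g_0-g)\,d\mu\ge c_2\delta\qquad(g\in\mathcal P_k). \tag{3.7}$$

Put $r=\lambda(\delta/\beta)R\,\mathbf 1\{b\le\tau\}$ for a constant $\lambda>0$. On $\{b\le\tau\}$ we have $R^2\le C\beta/b$. Therefore $|r|\le C\lambda$ and $\int r^2g_0\,d\mu\le C\lambda^2\Delta$.

On $\{b>\tau\}$ we have $R^2\le C\beta/\tau$. For $g$ as in assertion 3, this set contributes at most $Cc_\zeta\delta/\sqrt\vartheta$ to (3.7). Choose $c_\zeta$ so that this is at most $c_2\delta/2$. The left side in assertion 3 is then at least $(\lambda c_2/2-C\lambda^2)\Delta$. A small $\lambda$, independent of $\zeta$, completes the proof. ∎

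*Proof of Theorem 3.1.* Fix a seed and $\iota$, and apply Lemma 3.2. Assertion 1 shows that $g_0\in\mathcal G^\flat$ when $L_0$ is large. We bound the numerator and the denominator of the posterior separately.

Let $\mathcal A=\{g\in\mathcal D_k:\|g-g_0\|_1\le c_\zeta\sqrt{s\Delta}\}$ and $X=\prod_i(1+r(Y_i))$. Since $(1+r)^{-1}\le1-r+2r^2$,
$$\mathbb E_0\Big[X\int_{\mathcal A}\ell_n\,d\Pi^a\Big]\le\sup_{g\in\mathcal A}e^{n\int rg\,d\mu},\qquad \mathbb E_0X^{-1}\le e^{-n\int rg_0\,d\mu+2n\int r^2g_0\,d\mu}.$$
The Cauchy–Schwarz inequality and assertion 3 give
$$\mathbb E_0\Big[\Big(\int_{\mathcal A}\ell_n\,d\Pi^a\Big)^{1/2}\Big]\le e^{-c_1n\Delta/2}. \tag{3.8}$$

Let $\mathcal B$ consist of the $g\in\mathcal P_k$ with $\int g\,d\mu=1$ and $\|g-g_*\|_\infty\le n^{-2}$. Note that $\sqrt{\Delta g_0}\ge\delta\ge1/n$ and $\Delta\le\beta\le g_0/2$. For small $\zeta$, every $g\in\mathcal B$ thus satisfies
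$$|g-g_0|\le C\zeta\sqrt{\Delta g_0}\le g_0/2.$$
In particular $g\ge a$, so the preimage of $\mathcal B$ under the shift lies in $\mathcal D_k$. Lemma 2.3(2), applied to $(g_*-a)/(1-a)$, together with (3.1), gives $\Pi^a(\mathcal B)\ge e^{-C\zeta^2n\Delta}$. Moreover, for $g\in\mathcal B$,
$$\mathbb E_0[\ell_n(g)^{-1}]=\Big(1+\int\frac{(g-g_0)^2}g\,d\mu\Big)^n\le e^{C\zeta^2n\Delta}.$$
By Jensen's inequality,
$$\mathbb E_0\Big[\Big(\int\ell_n\,d\Pi^a\Big)^{-1}\Big]\le e^{C\zeta^2n\Delta}. \tag{3.9}$$

A probability is at most its fourth root. Hölder's inequality, (3.8) and (3.9) therefore yield
$$\mathbb E_0\Pi^a(\mathcal A\mid\mathbf Y^n)\le e^{-(c_1-C\zeta^2)n\Delta/4}.$$
Taking $\zeta$ small proves (3.2). ∎

### 3.2 Lower bound at a fixed true density

**Theorem 3.3.** Let $w$ satisfy (2.1), let $\Pi$ be a Gaussian sieve prior, and suppose that $a\le\delta\le s$. Put $\rho_n=\sqrt{s\delta}$. For every positive sequence $\xi_n\to0$ there is a density $g_0$, independent of $n$, with $\|g_0\|_W<\infty$ and
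$$\liminf_{n\to\infty}\mathbb E_0\Pi^a\big(\|g-g_0\|_1\le\xi_n\rho_n\mid\mathbf Y^n\big)=0.$$

*Proof.* Here $\beta=\Delta=\delta\le\rho_n$. The proof of (3.2) applies to the densities $g_{0,n}$ built from any seed $\psi$ and any $\iota$. We modify them so that the construction can be repeated.

Take $x_0$ in the interior of $J$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Let $f_n$ be the density proportional to $g_{0,n}(x)\kappa(k(x-x_0))^{4p}$. Since $g_{0,n}$ is smooth and positive, $f_n^{1/(4p)}$ is again a seed.

The interval $|x-x_0|\le2/k$ has measure $o(1)$, and on it $|g_{0,n}^{(l)}|\le C\delta k^l$ for $l\le p$, by (3.5). Hence
$$\|f_n-g_{0,n}\|_W=o(1),\qquad \|f_n-g_{0,n}\|_1=o(\delta),\qquad f_n\le(1+o(\delta))g_{0,n}.$$
Sampling from $f_n$ instead of $g_{0,n}$ therefore increases the expectation of a nonnegative statistic by a factor of at most $e^{o(n\delta)}$. By (3.2),
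$$\mathbb E_{f_n}\Pi^a\big(\|g-f_n\|_1\le2\xi_n\rho_n\mid\mathbf Y^n\big)\to0. \tag{3.10}$$
In addition, $\|f_n-\psi^{4p}\|_W\le2\iota$ and $\|f_n-\psi^{4p}\|_1\to0$.

Start from $f_{(0)}=\psi^{4p}$. At stage $i$, apply this construction to $f_{(i-1)}$ with $\iota=2^{-i}$, and let $f_{(i)}$ be its output at a sample size $n_i>n_{i-1}$. Put $e_i=\min\{\xi_{n_i}\rho_{n_i},1/(in_i)\}$. Choose $n_i$ so large that the expectation in (3.10) is at most $1/i$ and
$$\|f_{(i)}-f_{(i-1)}\|_1\le2^{-i}e_l\qquad(1\le l<i).$$
The sequence converges in $\|\cdot\|_W$ to a density $g_0$ with $\|g_0-f_{(i)}\|_1\le e_i$. At $n=n_i$ the two sampling laws differ by at most $1/i$ in total variation. The expectation in the theorem is then at most $2/i$. ∎

## 4 Construction of Minimax Optimal Sieve Priors

In this section $w(x)=\pi^{-1}(1-x^2)^{-1/2}$ is the Chebyshev weight, and
$$\sigma_j^2=N^{-1}j^{-2p},\qquad \Pi=\Gamma(\cdot\mid\mathcal D_k). \tag{4.1}$$
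These are the variances of Luo and Luo (2026), divided by $N$. Rescaling with the sample size is a standard device; see van der Vaart and van Zanten (2007). No shift is used.

**Theorem 4.1.** For the Chebyshev weight, the prior (4.1), and $k$ as in (2.2), the following hold.

1. If $\gamma\le1$, then $\mathcal R(\Pi,\mathcal G)\asymp k^{-p/2}$.
2. If $1<\gamma\le4/3$, then $N^pk^{-3p/2}\lesssim\mathcal R(\Pi,\mathcal G^\flat)\le n^{o(1)}N^pk^{-3p/2}$.
3. If $\gamma>4/3$, then $\mathcal R(\Pi,\mathcal G^\flat)\asymp\varepsilon_n$.
4. If $p\ge5$ and $\gamma>2-2/(p-1)$, then $\mathcal R(\Pi,\mathcal G)\asymp\varepsilon_n$.

We defer the proof until after two lemmas. The first gives a preliminary rate, and the second improves it by a local argument.

From now on we use the variable $\theta=\arccos x\in[0,\pi]$, also for the observations, and extend functions evenly and periodically. Thus $d\mu=d\theta/\pi$ and $q_j=\sqrt2\cos j\theta$ for $j\ge1$. Derivatives are taken in $\theta$, so $\|g\|_\Gamma^2=N\|g^{(p)}\|_2^2$ on $\mathcal P_k$. The true density is $f(\theta)=g_0(\cos\theta)$. By the chain rule and Sobolev embedding, $\|f^{(p)}\|_2+\|f\|_\infty\le C$. All constants are uniform over the class under consideration.

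**Lemma 4.2 (preliminary rate).** For $g_0\in\mathcal G$ and a large constant $C_0$, the set
$$\mathcal C=\{g\in\mathcal D_k:\ d_H^2(g,f)\le C_0\delta,\ \|g\|_\Gamma^2\le C_0n\delta\}$$
satisfies $\mathbb E_0\Pi(\mathcal C^c\mid\mathbf Y^n)\le2e^{-n\delta}$.

*Proof.* We first approximate $f$ from above. The error $e=f-f^{[k]}$ satisfies $\|e\|_2+k^{-1}\|e'\|_2\le C\delta$. On each arc $[l\pi/k,(l+1)\pi/k)$, let $e^*$ equal the supremum of $|e|$ over that arc. The Sobolev inequality on each arc gives $\|e^*\|_2\le C\delta$.

The Fejér kernel $\Phi$ of degree $k-1$ is at least $4k/\pi^2$ on $[-\pi/k,\pi/k]$, so $\Phi*e^*\ge e^*/5$. Hence $\bar g=f^{[k]}+5\,\Phi*e^*+\delta$ belongs to $\mathcal P_k$, and
$$\bar g\ge f+\delta,\qquad \|\bar g-f\|_2\le C\delta,\qquad \|\bar g\|_\Gamma^2\le CN.$$
Every $g$ within uniform distance $n^{-2}$ of $\bar g/\int\bar g\,d\mu$ satisfies $g\ge f/(1+C\delta)$. By Lemma 2.3(2) and (2.3), almost surely,
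$$\int_{\mathcal D_k}\ell_n\,d\Gamma\ge e^{-Cn\delta}. \tag{4.2}$$

Under $\Gamma$, the variable $\|g\|_\Gamma^2$ is $\chi_k^2$. Therefore
$$\mathbb E_0\int_{\mathcal D_k}\mathbf 1\{\|g\|_\Gamma^2>C_0n\delta\}\,\ell_n\,d\Gamma\le2^{k/2}e^{-C_0n\delta/4}.$$
Next take a net of $\mathcal H=\{g\in\mathcal D_k:d_H^2(g,f)>C_0\delta\}$ from Lemma 2.3(3). Each net point $g$ satisfies $\int\sqrt{f(g+n^{-2})}\,d\mu\le1-C_0\delta/2+1/n$. Thus
$$\mathbb E_0\sup_{\mathcal H}\ell_n^{1/2}\le e^{Ck\log n+1-C_0n\delta/2}.$$
Combine these bounds with (4.2) and $\Pi(\mathcal H\mid\mathbf Y^n)\le\Pi(\mathcal H\mid\mathbf Y^n)^{1/2}$, and take $C_0$ large. ∎

**Lemma 4.3 (improved rate).** Let $\gamma>1$. Suppose either that $g_0\in\mathcal G^\flat$ and $m=3$, or that $p\ge5$, $g_0\in\mathcal G$ and $m=p-1$. Fix $z>0$, and put
$$Z=n^z,\qquad t=Z^{2p+1}\max\{(N/k)^{2p},\,N^{-2p/m}\}.$$
Then
$$\mathbb E_0\int\|g-f\|_1\,d\Pi(g\mid\mathbf Y^n)\le C\big(\varepsilon_n+\sqrt{\delta t}\big).$$

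*Proof.* By Lemma 4.2 it suffices to integrate over $\mathcal C$. For $g\in\mathcal C$, put $u=g-f$. Since $k\le N^2$,
$$\|u\|_1\le C\sqrt\delta,\qquad \|u^{(p)}\|_2\le CN^p\sqrt\delta,\qquad \|u'\|_1\le CN\sqrt\delta. \tag{4.3}$$
The third bound follows from the first two by the interpolation inequality $\|u'\|_1\le C(N\|u\|_1+N^{1-p}\|u^{(p)}\|_1)$.

Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $S$ multiply the $j$th coefficient by $\varphi(j/k)$. By (4.3),
$$\|u-Su\|_1\le Ck^{-p}\|u^{(p)}\|_2\le C\sqrt{\delta t}. \tag{4.4}$$

To each $y\in[0,\pi]$ with $f(y)\ge t$ we attach a level, a bandwidth and a window:
$$\tau=f(y),\qquad h=\tau^{1/(2p)}/N,\qquad J_y=\{\theta\in[0,\pi]:|\theta-y|\le Zh\}.$$
They satisfy
$$\frac1k\le h\le\frac CN,\qquad Nj^{2p}=\frac n\tau(hj)^{2p},\qquad \frac\tau{nh}\le C\varepsilon_n^2. \tag{4.5}$$

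**(1) The true density varies slowly on each window.** We claim that
$$\int_{J_y}|f'|\,d\theta\le\tau/Z. \tag{4.6}$$
For $p=1$ the left side is at most $C\sqrt{Zh}$, and the claim follows from $\tau\ge Z^3N^{-2/3}$.

For $p\ge2$, put $\alpha=(m+1)/(2p)$. Then $|f'|\le Cf^{1-\alpha}$, for the following reasons.

- If $p=2$, then $f'$ is bounded.
- If $p=3$, $p=4$ or $m=p-1$, then $f''$ is bounded. Nonnegativity and Taylor's formula give $f'^2\le2\|f''\|_\infty f$, and $\alpha\ge1/2$.
- In the remaining case the bound is part of the definition of $\mathcal G^\flat$.

Thus $f^\alpha$ is Lipschitz. Since $Zh/\tau^\alpha=Z\tau^{-m/(2p)}/N\le Z^{-2}$, we have $f\le2\tau$ on $J_y$. The left side of (4.6) is then at most $CZh\tau^{1-\alpha}\le C\tau/Z^2$, which proves the claim.

**(2) Irregular points contribute little.** Call $y$ *regular* for $g\in\mathcal C$ if
$$f(y)\ge t\quad\text{and}\quad |u(y)|+\int_{J_y}|u'|\,d\theta\le f(y)/Z.$$
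At a regular point, (4.6) gives
$$\sup_{J_y}|g-\tau|\le2\tau/Z,\qquad \int_{J_y}|g'|\,d\theta\le2\tau/Z. \tag{4.7}$$
Let $B_g$ be the set of the other points. Fubini's theorem and (4.3) yield
$$\int_{B_g}f\,d\mu\le t+Z\|u\|_1+CZ^2N^{-1}\|u'\|_1\le t+CZ^2\sqrt\delta\le2t.$$
The last step uses $\sqrt\delta=\big((N/k)^{2p}\big)^{1/4}\big(N^{-2p/3}\big)^{3/4}\le t/Z^3$. Since $|u|\le(\sqrt g-\sqrt f)^2+2\sqrt f\,|\sqrt g-\sqrt f|$, the Cauchy–Schwarz inequality gives
$$\int_{B_g}|u|\,d\mu\le C\sqrt{\delta t}. \tag{4.8}$$

**(3) A local kernel.** Define
$$K_y=\sum_{j\ge0}\frac{\varphi(j/k)}{1+(hj)^{2p}}\,q_j(y)q_j\in\mathcal P_k.$$
Then $\int K_y\,d\mu=1$, and (4.5) gives
$$\int K_yg\,d\mu+\frac\tau n\langle g,K_y\rangle_\Gamma=Sg(y). \tag{4.9}$$
For every $M$ and $\theta\in[0,\pi]$ we also have
$$|K_y(\theta)|+h|K_y'(\theta)|\le C_Mh^{-1}(1+|\theta-y|/h)^{-M}. \tag{4.10}$$

To see this, let $\mathcal E$ and $\check\varphi$ be the inverse Fourier transforms on $\mathbb R$ of $(1+\xi^{2p})^{-1}$ and $\varphi$. By residues, $\mathcal E$ is Lipschitz, and $\mathcal E$ and $\mathcal E'$ decay exponentially. The function $\check\varphi$ is Schwartz. Since $k\ge1/h$, the convolution $\mathcal K=h^{-1}\mathcal E(\cdot/h)*k\check\varphi(k\,\cdot)$ satisfies the bound in (4.10), centered at zero. Poisson summation gives
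$$K_y(\theta)=\pi\sum_{l\in\mathbb Z}\big[\mathcal K(\theta-y+2\pi l)+\mathcal K(\theta+y+2\pi l)\big].$$
Every argument in this sum has modulus at least $|\theta-y|$, and (4.10) follows. In particular, $|K_y|\le n^{-2}$ outside $J_y$.

**(4) The posterior score in the direction $K_y$ is small.** Fix $y$ with $f(y)\ge t$, and let $\mathcal C_y$ be the set of $g\in\mathcal C$ for which $y$ is regular. With $\mathbb P_n$ the empirical measure, put
$$D_y(g)=\frac\tau n\langle g,K_y\rangle_\Gamma+\tau-\int_{J_y}\frac{\tau K_y}g\,d\mathbb P_n.$$
We show that
$$\mathbb E_0\int_{\mathcal C_y}|D_y(g)|\,d\Pi(g\mid\mathbf Y^n)\le C\varepsilon_n. \tag{4.11}$$

Let $\lambda=\tau/(n\varepsilon_n)=\tau N^{-p-1}$ and $v=\lambda K_y$, and consider the maps
$$T_\pm g=\frac{g\pm v+n^{-2}}{1\pm\lambda+n^{-2}}.$$
We have $\|v\|_\infty\le C\lambda k=o(\tau)$, and $|v|\le n^{-2}$ outside $J_y$. By (4.7), $T_\pm$ therefore maps $\mathcal C_y$ into $\mathcal D_k$. Its Jacobian in the coefficients is $(1\pm\lambda+n^{-2})^{-k}\ge c$.

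For the prior, (4.5) gives
$$\|v\|_\Gamma^2\le\frac{2\lambda^2n}\tau\sum_{j\ge1}\frac1{1+(hj)^{2p}}\le\frac{C\lambda^2n}{\tau h}\le C.$$
Also $\lambda\|g\pm v\|_\Gamma^2\le C\delta/\varepsilon_n\le C$. Hence
$$\tfrac12\|T_\pm g\|_\Gamma^2\le\tfrac12\|g\|_\Gamma^2\pm\langle g,v\rangle_\Gamma+C.$$

For the likelihood, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ on $J_y$, and $g\pm v+n^{-2}\ge g$ elsewhere. Wherever the likelihood of $g$ is positive,
$$\sum_i\log\frac{T_\pm g(Y_i)}{g(Y_i)}\ge\pm\sum_{Y_i\in J_y}\frac{v(Y_i)}{g(Y_i)}\mp n\lambda-Q_y-1,\qquad Q_y=\frac4{\tau^2}\sum_{Y_i\in J_y}v(Y_i)^2.$$
By (4.6) and (4.10), $\mathbb E_0Q_y\le C\lambda^2n/(\tau h)\le C$.

The posterior density at $T_\pm g$ is thus at least $\exp(\mp D_y(g)/\varepsilon_n-Q_y-C)$ times its value at $g$. The sets $T_\pm\mathcal C_y$ have posterior mass at most one, so a change of variables gives
$$\int_{\mathcal C_y}e^{|D_y(g)|/\varepsilon_n}\,d\Pi(g\mid\mathbf Y^n)\le Ce^{Q_y}.$$
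By Jensen's inequality, the integral in (4.11) is at most $\varepsilon_n\log(1+Ce^{Q_y})$. Taking expectations proves (4.11).

**(5) The score approximates the error.** Let $dP_0=f\,d\mu$. Substituting (4.9) into $D_y$ gives, at a regular point,
$$Su(y)=D_y(g)-A_1-A_2+A_3+O(n^{-2}), \tag{4.12}$$
where
$$A_1=Sf(y)-\int K_yf\,d\mu,\quad A_2=\int_{J_y}K_y\Big(\frac\tau g-1\Big)u\,d\mu,\quad A_3=\int_{J_y}\frac{\tau K_y}g\,d(\mathbb P_n-P_0).$$
The remainder in (4.12) is $\int_{J_y^c}K_y(u-\tau)\,d\mu$.

*The bias $A_1$.* For $h'\ge0$, put
$$\mathsf B(h',y)=\sum_j\varphi(j/k)\frac{(h'j)^{2p}}{1+(h'j)^{2p}}\,\eta_j(f)q_j(y).$$
Then $A_1=\mathsf B(h,y)$ and $\mathsf B(0,y)=0$. The derivative of $x^{2p}/(1+x^{2p})$ is at most $2px^{p-1}$, so Parseval's identity gives $\|\partial_{h'}\mathsf B(h',\cdot)\|_2\le Ch'^{\,p-1}$. Since $h\le C/N$ for every $y$,
$$\int_{\{f\ge t\}}|A_1|\,d\mu\le\int_0^{C/N}\|\partial_{h'}\mathsf B(h',\cdot)\|_2\,dh'\le C\varepsilon_n.$$

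*The nonlinear term $A_2$.* By (4.5) and (4.10), $|K_y(\theta)|\le C/(|\theta-y|+1/k)$. Together with (4.7), this gives
$$\int_{B_g^c}|A_2|\,d\mu\le\frac{C\log n}Z\|u\|_1\le\frac12\|u\|_1.$$

*The noise $A_3$.* By (4.7) and (4.10), the supremum and the total variation of $K_y(\tau/g-1)$ on $J_y$ are at most $C/(Zh)$. Integration by parts yields
$$|A_3|\le\Big|\int_{J_y}K_y\,d(\mathbb P_n-P_0)\Big|+\frac C{Zh}\sup_{J'}|(\mathbb P_n-P_0)(J')|,$$
where $J'$ runs over the subintervals of $J_y$. The right side does not depend on $g$. By a variance bound, its first term has mean at most $C\sqrt{\tau/(nh)}$.

For the second term, condition on the number of observations in $J_y$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. The supremum then has mean at most $C\sqrt{P_0(J_y)/n}\le C\sqrt{Z\tau h/n}$. By (4.5), the whole right side has mean at most $C\varepsilon_n$.

Finally,
$$\|u\|_1\le\int_{B_g}|u|\,d\mu+\|u-Su\|_1+\int_{B_g^c}|Su|\,d\mu.$$
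Insert (4.4), (4.8) and (4.12), and absorb the contribution of $A_2$ into the left side. Integrating over $g\in\mathcal C$ and over the sample, and using (4.11), proves the lemma. ∎

*Proof of Theorem 4.1.* For the prior (4.1), $s=\min\{1,(N/k)^{2p}\}$. Theorem 3.1 with $a=0$ gives the lower bounds in (1) and (2). Lemma 4.2 gives the upper bound in (1).

In Lemma 4.3,
$$\sqrt{\delta t}\asymp Z^{p+1/2}\max\big\{\varepsilon_n^{3\gamma/2-1},\ \varepsilon_n^{\gamma/2+1/m}\big\}.$$
If $m=3$ and $\gamma\le4/3$, the first term dominates. Since $z$ is arbitrary, (2) follows. If $\gamma>2-2/m$, both exponents exceed one, and $\sqrt{\delta t}=o(\varepsilon_n)$ for small $z$. This proves the upper bounds in (3) and (4).

The remaining lower bounds are classical (Bretagnolle and Huber, 1979). Perturb the constant density by about $N$ disjoint smooth mean-zero bumps in $[-1/2,1/2]$, of height $c\varepsilon_n$ and with arbitrary signs. These densities lie in $\mathcal G^\flat$, and by Assouad's lemma every estimator has maximal $L_1$ risk at least $c'\varepsilon_n$ over them. Apply this to the posterior mean and use Jensen's inequality. ∎

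## 5 Examples

### 5.1 Example 1: the prior of Luo and Luo

Let $w$ satisfy (2.1). In orthonormal coordinates, the prior in Theorem 4.1 of Luo and Luo (2026) has $\sigma_j^2=j^{-2p}$. Its largest permitted degree corresponds to $\gamma=(6p+1)/(7p)\le1$. Take this degree, restrict the prior to densities, and let the top mixture weight be at least $n^{-k}$.

Then $s=1$, and their shift $a_n\lesssim\varepsilon_n^4$ is smaller than $\delta$. With or without it, Theorem 3.1 gives
$$\mathcal R(\Pi^a,\mathcal G)\gtrsim n^{-\frac{6p+1}{14(2p+1)}}\gg n^{-3/14}$$
for every $p$. By Theorem 3.3, there is also a fixed density in $W^p_{2,w}$ at which $\varepsilon_n$ is not a posterior convergence rate, in either $L_1$ or Hellinger distance. Thus their coefficient condition cannot be replaced by $g_0\in W^p_{2,w}$, even for the weaker loss.

### 5.2 Example 2: an arbitrary shift

A larger shift cannot restore the rate $\varepsilon_n$ at the customary degree.

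**Corollary 5.1.** Let $w$ satisfy (2.1), and let $\Pi$ be a Gaussian sieve prior with $\sigma_j^2\ge N^{-1}j^{-2p}$ and $\gamma<5/4$. For every sequence $a_n\in[0,1)$,
$$\mathcal R(\Pi^{a_n},\mathcal G^\flat)\gtrsim(s\delta^2)^{1/3}\gtrsim\varepsilon_n^{\max\{2\gamma,\,4\gamma-2\}/3}.$$
The last exponent is less than one, and equals $2/3$ when $\gamma=1$.

*Proof.* Put $A_n=(s\delta^2)^{1/3}$. Since $s\ge\min\{1,(N/k)^{2p}\}\ge\delta$, the second inequality holds, and $\delta\le A_n\le\delta^{2/3}$.

If $a_n>A_n$, take $g_0=\psi^{4p}$ for a fixed seed. Every shifted density is at $L_1$ distance at least $a_n\mu(J)$ from it.

For the other $n$, apply Theorem 3.1 to the sequence $\min\{a_n,A_n\}$. Then $\beta\le A_n$, so $n\Delta\ge n\delta^{4/3}\gtrsim N^{1+p/3}$, and (3.1) holds. Moreover, $\sqrt{s\Delta}\ge A_n$. ∎

### 5.3 Example 3: two derivatives

For $p=2$, the Chebyshev weight and the prior (4.1), Theorem 4.1 gives the following rates on the whole ball $\mathcal G$.

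| Degree $k$ | Worst-case posterior $L_1$ risk |
|---|---|
| $n^{1/5}$ (customary) | $n^{-1/5}$ |
| $n^{1/4}$ | $n^{-7/20+o(1)}$ |
| $n^{4/15}$ (critical) | $n^{-2/5+o(1)}$ |
| $n^{3/10}$ | $n^{-2/5}$ (minimax) |

## 6 Discussion

When the true density may vanish, the degree that suffices for approximation does not suffice for a Gaussian sieve posterior. For the prior (4.1) and the class $\mathcal G^\flat$, the critical degree is the $4/3$ power of the customary one. The additional coefficients have small prior variances. They let the posterior fit the low-density regions without distorting the rest.

Several questions remain open.

- The upper bounds are proved only for the Chebyshev weight, a fixed degree and no shift.
- Theorem 4.1(2) contains a factor $n^{o(1)}$.
- For $p\ge5$ and unrestricted zeros, we prove failure for $\gamma<4/3$ and optimality for $\gamma>2-2/(p-1)$, and do not decide the range between.
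- We do not know whether a suitable shift gives the rate $\varepsilon_n$ for $5/4\le\gamma\le4/3$.
- The prior (4.1) depends on $p$, and we do not address adaptation in total variation.

## References

Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Stat.* 40, 549–570.

Berry, M. V. (1994). Faster than Fourier. In *Quantum Coherence and Reality*. World Scientific.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71, 271–291.

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47, 119–137.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* 42, 2058–2091.

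Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* 39, 2883–2911.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

Luo, Y. and Luo, X. (2026). The minimax optimal convergence rate of posterior density in the weighted orthogonal polynomials. arXiv:2603.18490.

Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* 196, 2091–2103.

Sart, M. (2024). About the optimal estimation of a density with infinite support under Hellinger loss. *Electron. J. Stat.* 18, 4526–4577.

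Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* 29, 687–714.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

van der Vaart, A. W. and van Zanten, J. H. (2007). Bayesian inference with rescaled Gaussian process priors. *Electron. J. Stat.* 1, 433–448.

Zhao, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.* 28, 532–552.
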